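# The Exact Approximation Ratio of CUR with Incomplete Matrix Observation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A CUR algorithm builds a low rank approximation of $M\in\mathbb R^{n\times m}$, $n\ge m$, from a few of its rows and columns. Jin and Zhu (2014) proposed a version for incoherent matrices that never reads the whole matrix. It observes $d$ random rows, $d$ random columns and a random set $\Omega$ of entries. For its rank $r$ output they state

$$\|M-\widehat M\|_2^2\le 24\,\sigma_{r+1}^2\Big(1+\frac{m+n}{d}\Big).\tag{1}$$

They assume a spectral gap, a small numerical rank and $|\Omega|\gtrsim n^2/d^2$, so the number of observations is at least of order $n^{4/3}$.

We determine how far (1) can be improved, including the leading constant. Fix the rank and the incoherence, let $n=O(m)$, and let the number of observations be anywhere between $\omega(n)$ and $o(mn)$. Up to a factor $1+o(1)$, the best possible guarantee on $\|M-\widehat M\|_2/\sigma_{r+1}$ is as follows.

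| Access to $M$ | Optimal ratio |
|---|---|
| any $q$ entries, chosen adaptively | $\sqrt{mn/q}$ |
| a random fraction $a$ of the rows and of the columns, and a random fraction $b=O(a)$ of the entries | $1/\sqrt{a+b}$ |
| whole rows and columns only, chosen adaptively, $q$ entries in all ($m=n$) | $\sqrt{2mn/q}$ |

The upper bounds need no gap, no bound on the condition number, no assumption on the residual and no knowledge of $\sigma_{r+1}$. The first line is attained by the sampling scheme of Jin and Zhu, provided that almost all of the budget goes to $\Omega$. Their scheme is therefore asymptotically optimal among all ways of reading entries. Reading only rows and columns takes twice as many observations.

The closest earlier guarantees are much weaker than these. Chiu and Demanet (2013) obtain the ratio $O(\sqrt{mn}/d)$ from rows and columns, with a regularizer tuned to $\sigma_{r+1}$. Xu, Jin and Zhou (2015) analyze the algorithm of Jin and Zhu and ask whether fewer entries suffice. Their arXiv version has an additional factor of order $mn$ on the right of (1). Recent results on completion from $O(\mu rn\log n)$ uniform entries (Hariri, 2026; Yan et al., 2026) concern exact recovery of low rank matrices. For matrices with bounded entries, Bhattacharjee et al. (2024, 2026) prove query lower bounds, up to constants, by hiding a shift in every row. We use that device too. To reach the exact constant we combine it with a nearly orthogonal residual that still looks Gaussian to an adaptive reader.

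Sharp constants are known in related models. Gavish and Donoho (2017) find the optimal shrinkage for a fully observed matrix in white noise. Bordenave, Coste and Nadakuditi (2020) find eigenvector overlaps in very sparse completion, with guarantees that depend on the entry size, the stable rank and the incoherence of all eigenvectors. Our geometric series (7) is an analogue of their overlap formula. Our use of self-avoiding walks follows Hopkins and Steurer (2017) and Ding, Hopkins and Steurer (2020). In our setting the signal may be arbitrarily large and the residual is an arbitrary fixed matrix.

## 2 Algorithm and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_v$ for row $v$ of $A$, $\operatorname{sym}A=(A+A^\top)/2$, and $P^\perp=I-P$. Inverses are pseudoinverses where necessary. Let $U_1,V_1$ hold the first $r$ singular vectors of $M$, and let $L$ be the corresponding best rank $r$ approximation. The class $\mathcal M(r,\mu)$ consists of the matrices with

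$$\|(U_1)_i\|^2\le \mu r/n,\qquad \|(V_1)_j\|^2\le \mu r/m\qquad\text{for all }i,j.$$

In an *$(a,b)$-observation*, each row and each column is revealed with probability $a$, and each entry with probability $b$, all independently.

Put $N=n+m$ and $\mathbf M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and define $\mathbf L$ from $L$ in the same way. A *sample of rate $\alpha$* is an $N\times N$ diagonal matrix $D$ with independent Bernoulli($\alpha$) diagonal entries. The revealed rows and columns give $\mathbf MD$ for a sample of rate $a$. By thinning, they give $\mathbf MD$ for any family of independent samples whose rates sum to $a$. The diagonal blocks of $\mathbf M$ are known, so we may regard $\Omega$ as a random graph on $[N]$ with edge probability $b$.

The algorithm has constant parameters $\epsilon,\epsilon_1,k$. Set

$$t=4k+13,\quad \alpha=\frac{\epsilon a}{t+7},\quad p=(1-\epsilon)a+b,\quad \theta=\frac bp,\quad \ell=pN,\quad \gamma=\max(p,1/\ell).$$

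It uses one sample $D_*$ of rate $(1-\epsilon)a=(1-\theta)p$, and $t+7$ samples of rate $\alpha$, all written $D$ or $D'$. For a matrix $Y$, let $Y^{(0)}=I$, and let $Y^{(j)}_{uv}$ be the sum of $Y_{v_0v_1}\cdots Y_{v_{j-1}v_j}$ over all sequences of distinct vertices with $v_0=u$ and $v_j=v$.

**Step 1: a rough estimate.** Minimize $\|(I-K)\mathbf MD\|$ over $0\preceq K\preceq I$ with all $K_{vv}\le\mu r/m$. Let $Q_0$ hold the eigenvectors of $K$ with eigenvalue at least $1/2$. Let $A$ be the entrywise median of $\mathbf MDQ_0(Q_0^\top DQ_0)^{-1}$ over $t$ new samples. With one further sample, set

$$L_0=AQ_0^\top+Q_0A^\top-Q_0\operatorname{sym}(Q_0^\top A)Q_0^\top,\qquad X=\mathbf M-L_0,\qquad w=\|XD\|/\sqrt\alpha.$$

If $w=0$, output the best rank $r$ approximation of the upper right block of $L_0$.

**Step 2: an implicit factorization of $X$.** Take new $D,D'$. Let $\widehat\Gamma$ be the Frobenius projection of $DX^2D'/\alpha$ onto the convex set

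$$\mathcal K=\big\{(\langle y_u,z_v\rangle)_{u,v}:\ \|y_u\|,\|z_v\|\le wp^{-1/8}/\sqrt{\alpha N}\big\}.$$

Let $\widehat\Sigma$ hold the singular values of $\widehat\Gamma$ that are at least $\eta=w^2\gamma^{1/32}$, and $\Phi$ their right singular vectors. Define $F$ from $F_0=X^2D'\Phi\widehat\Sigma^{-1}/\sqrt\alpha$ by zeroing the rows of norm above $\ell^{1/4}/\sqrt N$. Row $v$ of $F$ can be computed whenever column $v$ of $X$ is observed, and no other rows will be needed.

With two new samples set $\Lambda=\operatorname{sym}(F^\top DXD'F)/\alpha^2$. Rotate the columns of $F$ so that $\Lambda$ is diagonal, with entries of decreasing magnitude.

**Step 3: self-avoiding walks.** Set $Y_{uv}=X_{uv}/p$ if $uv\in\Omega$ and $|X_{uv}|\le pw\log\ell$, and $Y_{uv}=0$ otherwise. Compute

$$G=XD_*F/p,\qquad \widetilde F=\sum_{j=0}^kY^{(j)}G\Lambda^{-j-1}.$$

To form $\widetilde F_{[i]}$, take the first $i$ columns of $\widetilde F$ and then zero the rows of norm above $\ell/\sqrt N$.

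**Step 4: the core.** Split every column of $L_0,\widetilde F_{[1]},\widetilde F_{[2]},\dots$ into its first $n$ and last $m$ coordinates. Let $\widehat U,\widehat V$ be orthonormal bases of the two spans, and put $Q=\operatorname{diag}(\widehat U,\widehat V)$. With a new sample, set

$$C=Q^\top DF/\alpha,\qquad H=I-C^\top C,\qquad \rho=\|\Lambda H\Lambda\|^{1/2}+\epsilon_1w,$$

$$L_1=L_0+QC\Lambda\big(I-\rho^{-2}(H\Lambda)^2\big)^{-1}C^\top Q^\top.$$

If $\|L_1-L_0\|>3w$, replace $L_1$ by $L_0$. The output $\widehat M$ is the best rank $r$ approximation of the upper right block of $L_1$.

The computation consists of two semidefinite programs, some singular value decompositions and $N^{O(k)}$ arithmetic operations.

## 3 Supporting Theorems

We use four known results and a sampling lemma.

**Theorem 1** (Davidson and Szarek, 2001). *For $g\le J$, all singular values of a $g\times J$ standard Gaussian matrix are within $\sqrt g+x$ of $\sqrt J$, with probability at least $1-2e^{-x^2/2}$.*

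**Theorem 2** (Johnson–Lindenstrauss for subspaces; see Baraniuk et al., 2008, Lemma 5.1). *Let $P$ be a uniformly random projector of rank $J$ in $\mathbb R^{N'}$, and let $0<\delta<1$. Fix a subspace of dimension $K$. With probability at least $1-2(12/\delta)^Ke^{-c(\delta)J}$, where $c(\delta)>0$, every $z$ in it satisfies $\|Pz\|\ge(1-\delta)\sqrt{J/N'}\,\|z\|$.*

**Theorem 3** (Grothendieck's inequality). *For vectors $y_u,z_v$ of norm at most one, $|\sum_{u,v}\Psi_{uv}\langle y_u,z_v\rangle|\le2\|\Psi\|_{\infty\to1}$.*

**Theorem 4** (Parrott, 1978; Davis, Kahan and Weinberger, 1982). *Let $A$ be symmetric, let $Q$ have orthonormal columns, and put $P=QQ^\top$. If $\|P^\perp A\|<\rho$, then $\|A-QZ_\rho(A)Q^\top\|\le\rho$, where*

$$Z_\rho(A)=\sum_{j\ge0}\rho^{-2j}\,Q^\top A(P^\perp A)^{2j}Q.$$

In block notation this is their central solution $A_{11}+A_{12}A_{22}(\rho^2-A_{22}^2)^{-1}A_{21}$.

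**Lemma 5.** *For independent samples $D,D'$ of rate $\alpha$ and fixed matrices $A,B,H$ with $N$ rows, $H$ being square,*

$$\mathbb E\|A^\top(D/\alpha-I)B\|_F^2\le\alpha^{-1}\sum_v\|A_v\|^2\|B_v\|^2,\tag{2}$$

$$\mathbb E\|DHD'\|_{\infty\to1}\le3\alpha^{3/2}N\|H\|.\tag{3}$$

*Proof.* The left side of (2) is a sum of variances of independent terms. Inequality (3) is a simple form of a bound of Rudelson and Vershynin (2007). The norm equals $\max_{y\in\{\pm1\}^N}\sum_uD_{uu}|(HD'y)_u|$. Center the $D_{uu}$, symmetrize with random signs $s_u$, and remove the absolute values by the contraction principle. This bounds the expectation by

$$\alpha\,\mathbb E\max_y\|HD'y\|_1+2\,\mathbb E\sum_vD'_{vv}\Big|\sum_us_uD_{uu}H_{uv}\Big|.$$

By Cauchy–Schwarz the two terms are at most $\alpha^{3/2}N\|H\|$ and $2\alpha^{3/2}N\|H\|$. ∎

## 4 A Lower Bound for Approximating a Full Rank Matrix

Here an algorithm may be randomized and adaptive, and its output may have any rank. We let $n\to\infty$ with arbitrary $n\ge m>r\ge1$, and $p$ denotes any positive sequence tending to zero.

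### 4.1 Main Result

An independent Gaussian residual would lose a factor two for square matrices, because its spectral norm is twice its row norm. We first build a residual without this loss.

**Theorem 6.** *Fix $0<\delta<1/10$, and let $1\le K\le m$ with $K=o(n)$. There are a random $E\in\mathbb R^{n\times m}$ and a partition of its rows into $h=O(1)$ groups with the following properties.*

1. *With probability $1-o(1)$, $\|E\|\le(1+2\delta)^2$.*
2. *For each group there is a $\sigma$-field that determines the rows outside the group, and given which the rows in the group are independent $\mathcal N(0,\Sigma)$. With probability $1-o(1)$, $\Sigma_{SS}\succeq(1-8\delta)I/n$ for all $|S|\le K$.*
3. *If $m=n$, then $E^\top$ has the law of $E$.*

Hiding a shift in each row of this matrix gives the lower bound.

**Theorem 7.** *Fix $\epsilon>0$. There is a random $M$, lying in $\mathcal M(r,2)$ with probability $1-o(1)$, on which every algorithm has probability $o(1)$ of achieving both of the following:*

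1. *the entries it reads are covered by $\sqrt p\,n$ rows together with $pmn$ other entries;*
2. *$\|M-\widehat M\|\le(1-\epsilon)\sigma_{r+1}/\sqrt p$.*

*If $m=n$, the same $M$ works with columns in place of rows.*

**Remark.** The theorem lets the algorithm read many more rows than its budget would pay for. A fully observed row says almost nothing about the shifts in the other rows. A scattered entry is informative about both its row and its column, and this explains the factor two in the table.

### 4.2 Detailed Proofs

#### 4.2.1 Proof of Theorem 6

Set

$$h=\lceil\delta^{-3}\rceil,\qquad g=\lceil n/h\rceil,\qquad N'=hg+\lceil\delta n\rceil,\qquad J=g+\lceil\delta n\rceil.$$

Let $O$ be a Haar orthogonal matrix of order $N'$, and $O'$ its leading $hg\times hg$ block. Let $A,B$ be block diagonal, each with $h$ blocks distributed as $(GG^\top/J)^{1/2}$ for a $g\times J$ standard Gaussian $G$. All blocks and $O$ are independent. Let $E$ be the leading $n\times m$ block of $AO'B$, with its rows grouped by the blocks of $A$.

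Property 3 is immediate. Since $g/J\le\delta^2+o(1)$, Theorem 1 places all singular values of $A$ and $B$ in $[1-2\delta,1+2\delta]$ with probability $1-o(1)$. This gives property 1.

Fix a group. Condition on $B$, on the other blocks of $A$, and on the $(h-1)g$ rows of $O$ that belong to those blocks. Let $P$ project onto the orthogonal complement of these rows. It has rank $J$, and the $g$ rows of $O$ in our block form a uniform orthonormal frame in its range.

A Gaussian matrix is the product of $(GG^\top)^{1/2}$ and an independent uniform frame. Multiplying our frame by its block of $A$ therefore gives independent $\mathcal N(0,P/J)$ rows. Hence $\Sigma=\widetilde B^\top P\widetilde B/J$, where $\widetilde B$ consists of the first $m$ columns of $B$, padded with zero rows.

The projector $P$ is uniform and independent of $B$. Apply Theorem 2 to the span of each set of $K$ columns of $\widetilde B$. There are $\binom mK=e^{o(n)}$ such sets, and $J\ge\delta n$. So with probability $1-o(1)$, every $|S|\le K$ has

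$$\Sigma_{SS}\succeq(1-\delta)^2(1-2\delta)^2I/N'\succeq(1-8\delta)I/n.\qquad∎$$

#### 4.2.2 Proof of Theorem 7

Take $E$ from Theorem 6, with $\delta$ small and $K=\lceil pm/\delta\rceil$. Let $U,V$ hold the first $r$ discrete cosine basis vectors of $\mathbb R^n$ and $\mathbb R^m$. Their first columns $u,v$ are constant, and their squared row norms are at most $(2r-1)/n$ and $(2r-1)/m$. Let $y\in\mathbb R^n$ and $x\in\mathbb R^m$ have independent $\mathcal N(0,s^2)$ entries, where $s^2=1/(\delta pn)$. Define

$$M=\kappa UV^\top+yv^\top+ux^\top+E.$$

The matrix $M-E+yx^\top/\kappa$ has rank at most $r$. For fixed $n$, $M/\kappa\to UV^\top$ as $\kappa\to\infty$, so the leading singular subspaces converge. We can thus choose $\kappa=\kappa_n$ so that, with probability $1-o(1)$, $M\in\mathcal M(r,2)$ and $\sigma_{r+1}\le1+5\delta$.

Fix the random bits of the algorithm and put $\hat y=(\widehat M-\kappa UV^\top-ux^\top)v$. Then

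$$\|M-\widehat M\|\ge\|y-\hat y\|-\|E\|.$$

Let $S_i$ be the set of positions read in row $i$. Fix a group, and condition on its $\sigma$-field, on $x$, and on the $y_i$ outside it. The pairs $(y_i,E_i)$ in the group are now independent and Gaussian. Each query is determined by the earlier answers and reveals a linear function of at most one such pair.

By induction on the queries, the posterior law is the same as if the sets $S_i$ had been fixed in advance. Under it, $\hat y$ is constant and the $y_i$ are independent Gaussians with variances $s_i^2\le s^2$. On the event in property 2, every row with $|S_i|\le K$ has

$$s_i^2=\big(s^{-2}+v_{S_i}^\top\Sigma_{S_iS_i}^{-1}v_{S_i}\big)^{-1}\ge\frac{1-8\delta}{n(\delta p+|S_i|/m)}.$$

The sum of $(y_i-\hat y_i)^2$ over the group has posterior mean $T\ge\sum s_i^2$ and posterior variance at most $4s^2T$. By Chebyshev's inequality, it falls below $(1-\delta)T-\delta/(hp)$ with probability at most $s^2hp/\delta^2=o(1)$. A union bound over the groups gives, with probability $1-o(1)$,

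$$\|y-\hat y\|^2\ge(1-9\delta)\sum_{i:\,|S_i|\le K}\frac1{n(\delta p+|S_i|/m)}-\frac\delta p.$$

Suppose condition 1 holds. Discard the $\sqrt p\,n$ exceptional rows and the at most $\delta n$ other rows with $|S_i|>K$. For large $n$, at least $(1-2\delta)n$ rows remain, and their $|S_i|$ sum to at most $pmn$. The inequality between the arithmetic and harmonic means gives $\|y-\hat y\|^2\ge(1-O(\delta))/p$. Since $\|E\|=o(p^{-1/2})$, condition 2 fails when $\delta$ is small enough.

If $m=n$, then $M^\top$ has the law of $M$, which gives the last claim. ∎

## 5 Recovering a Low Rank Approximation with the Optimal Constant

We return to the notation of Section 2. Fix $r,\mu,c_0$ and assume

$$m\le n\le c_0m,\qquad a\to0,\qquad am\to\infty,\qquad 0\le b\le c_0a.\tag{4}$$

Then $\alpha\asymp p\to0$, $\ell\to\infty$, and $\theta$ stays bounded away from one. The algorithm commutes with scaling, so Theorems 8–10 and their proofs assume $\sigma_{r+1}\le\sqrt p$. The target error is then $1$.

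The symbols $O_P,o_P$ denote bounds in probability, uniform over such $M\in\mathcal M(r,\mu)$. For matrices they refer to the spectral norm. Every step uses fresh randomness. We therefore condition on the earlier steps and, after discarding an event of arbitrarily small probability, treat their bounds as deterministic.

### 5.1 Main Result

There is one theorem for each of the first three steps. Step 1 replaces a signal of arbitrary size by a bounded one with well spread rows.

**Theorem 8.** *We have $X=R+E$ with $R,E$ symmetric, $\|E\|\le\sqrt p$, $\operatorname{rank}R=O(1)$, and*

$$\frac1N\sum_v\big(\sqrt N\|R_v\|\big)^{t-1}=O_P(1),\qquad \|R\|-o_P(1)\le w=O_P(1).$$

Step 2 determines this signal accurately, although only the sampled rows of $F$ can be evaluated.

**Theorem 9.** *If $w\ge1/10$, then $F$ has $O_P(1)$ columns, $F^\top F=I+o_P(1)$, and $X=F\Lambda F^\top+o_P(1)$.*

Step 3 produces explicit subspaces with the sharp error.

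**Theorem 10.** *If $w\ge1/10$, then $\|(I-QQ^\top)\mathbf L\|\le(1-\theta^{k+1})^{-1}+o_P(1)$.*

Theorem 4 prevents the errors of the left and right subspaces from adding up, and gives the following guarantee.

**Theorem 11.** *Assume (4) and fix $0<\epsilon\le1/10$. There are constants $k,\epsilon_1$, depending only on $r,\mu,c_0,\epsilon$, such that for every $M\in\mathcal M(r,\mu)$, with probability at least $1-\epsilon-o(1)$,*

$$\operatorname{rank}\widehat M\le r,\qquad\|M-\widehat M\|\le(1+4\epsilon)\frac{\sigma_{r+1}}{\sqrt{a+b}}.$$

Call $\rho_n$ the *optimal ratio* of an access model if two statements hold. First, some algorithm has rank $r$ output and error at most $(1+o(1))\rho_n\sigma_{r+1}$, with probability $1-o(1)$, on every $M\in\mathcal M(r,\mu)$. Second, for each fixed $\epsilon>0$, every algorithm has an input in $\mathcal M(r,\mu)$ on which it reaches $(1-\epsilon)\rho_n\sigma_{r+1}$ only with probability $o(1)$.

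**Theorem 12.** *Fix $r\ge1$ and $\mu\ge2$. Let $m\le n=O(m)$, $q/n\to\infty$ and $q/(mn)\to0$. The optimal ratio is*

1. *$1/\sqrt{a+b}$ for an $(a,b)$-observation satisfying (4);*
2. *$\sqrt{mn/q}$ for $q$ adaptive entry queries;*
3. *$\sqrt{2n^2/q}$ when $m=n$ and the algorithm adaptively reads whole rows and columns containing at most $q$ entries.*

*Proof.* Put $p_0=q/(mn)$. The upper bounds follow from Theorem 11 by letting $\epsilon\to0$ slowly. For part 2 take $a=\epsilon p_0$ and $b=(1-3\epsilon)p_0$. For part 3 take $a=(1-\epsilon)p_0/2$ and $b=0$. In both cases the observation exceeds the budget with probability $o(1)$, and we then abort.

The lower bounds follow from Theorem 7. In part 1, with probability $1-o(1)$, the observation consists of $(1+o(1))an$ rows and at most $(1+o(1))(a+b)mn$ other entries. Part 2 is immediate.

In part 3, suppose $i$ rows and $j$ columns are read. Then $i,j\le p_0n$ and $(i+j)n-ij\le p_0n^2$, so $\min(i,j)\le(p_0+p_0^2)n/2$. Condition 1 of Theorem 7 thus holds with $p=(p_0+p_0^2)/2$, either for rows or for columns. Take a union bound over the two cases. ∎

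**Remark.** For $m=n$, the leading term of (1) is $48\,\sigma_{r+1}^2n/d$. Theorem 12 replaces $48$ by $1$, even with $\Omega$ empty. Redistributing the same $2dn$ observations replaces it by $1/2$, and no further improvement is possible. The rows and columns cannot simply be dropped: $o(n\log n)$ uniform entries miss an entire row with high probability, so they give no finite ratio. The theorem is asymptotic. It does not cover ranks that grow quickly with $n$, or a constant fraction of observed entries.

### 5.2 Detailed Proofs

#### 5.2.1 Proof of Theorem 8

Let $U=\operatorname{diag}(U_1,V_1)$ and $P_0=Q_0Q_0^\top$. The matrix $UU^\top$ is feasible in Step 1, so the optimal value is at most $\sqrt p$. From $P_0\preceq2K$, the matrix $Q_0$ has $O(1)$ columns and rows of norm $O(N^{-1/2})$. From $P_0^\perp\preceq4(I-K)^2$, we get $\|P_0^\perp\mathbf LD\|\le3\sqrt p$.

By (2), $U^\top DU/\alpha=I+o_P(1)$. The identity $\mathbf L=\mathbf LDU(U^\top DU)^{-1}U^\top$ then gives, with probability $1-o(1)$,

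$$\|P_0^\perp\mathbf L\|\le3\sqrt{2p/\alpha}=O(1).$$

Consequently the rows of $\mathbf LP_0^\perp=UU^\top\mathbf LP_0^\perp$ have norm $O(N^{-1/2})$, and those of $\mathbf MP_0^\perp$ have norm $O(\sqrt p)$.

We now use the usual median-of-means argument. Each of the $t$ estimates differs from $\mathbf MQ_0$ by $\mathbf MP_0^\perp DQ_0(Q_0^\top DQ_0)^{-1}$. Since $P_0^\perp Q_0=0$, (2) shows that $\|(\mathbf MP_0^\perp)_vDQ_0\|/\alpha$ has second moment $O(1/N)$. Let $e_v$ be the median of its $t$ independent copies. Then $\Pr(\sqrt Ne_v>x)=O(x^{-t})$, so $\mathbb E(\sqrt Ne_v)^{t-1}=O(1)$.

With probability $1-o(1)$, all $t$ matrices $Q_0^\top DQ_0$ are at least $\alpha I/2$. On this event, every entry in row $v$ of $\Delta=A-\mathbf MQ_0$ has magnitude at most $2e_v$. Set

$$E=P_0^\perp(\mathbf M-\mathbf L)P_0^\perp,\qquad R=P_0^\perp\mathbf LP_0^\perp-\Delta Q_0^\top-Q_0\Delta^\top+Q_0\operatorname{sym}(Q_0^\top\Delta)Q_0^\top.$$

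Then $X=R+E$ and $\|R_v\|\le\|\Delta_v\|+O(N^{-1/2})(1+\|\Delta\|_F)$. This proves the moment bound.

In particular $\|R\|_F=O_P(1)$ and $\sum_v\|R_v\|^4=O_P(1/N)$. For any new sample, (2) gives

$$RDR/\alpha=R^2+O_P(\ell^{-1/2}).\tag{5}$$

Hence $w\le\|RD\|/\sqrt\alpha+\sqrt{p/\alpha}=O_P(1)$. For a unit vector $z$ with $\|Rz\|=\|R\|$, we have $\|DRz\|/\sqrt\alpha=\|R\|+o_P(1)$ and $\mathbb E\|DEz\|^2/\alpha\le p$. This proves the lower bound on $w$. ∎

#### 5.2.2 Proof of Theorem 9

We first bound the error of $\widehat\Gamma$, using Grothendieck's inequality as in Guédon and Vershynin (2016). Let $\beta=wp^{-1/8}$, and obtain $R'$ from $R$ by zeroing the rows of norm above $\beta/\sqrt N$. The fourth moment bound gives $\|R-R'\|_F=O(1/\beta)$. Thus

$$X^2=R'R'^\top+E^2+\Xi,\qquad\|\Xi\|_F=O(p^{1/8}).$$

The matrix $\Gamma_0=DR'R'^\top D'/\alpha$ lies in $\mathcal K$. Put $\Psi=DE^2D'/\alpha$, and let $\Gamma_1$ be the projection of $\Gamma_0+\Psi$ onto $\mathcal K$. By the optimality condition for the projection, Theorem 3 and (3),

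$$\|\Gamma_1-\Gamma_0\|_F^2\le\langle\Psi,\Gamma_1-\Gamma_0\rangle\le\frac{4\beta^2}{\alpha N}\|\Psi\|_{\infty\to1}=O_P\Big(\frac{\beta^2p}{\sqrt\alpha}\Big)=O_P(p^{1/4}).$$

Projection is nonexpansive, and $\mathbb E\|DBD'/\alpha\|_F^2=\|B\|_F^2$ for every fixed $B$. Therefore

$$\widehat\Gamma=DR^2D'/\alpha+O_P(p^{1/8}).$$

Let $T=X^2D'/\sqrt\alpha$. Since $\|E^2\|\le p$ and $\|RE+ER\|_F=O(\sqrt p)$, we have $T=R^2D'/\sqrt\alpha+O_P(\sqrt p)$. Applying (5) to $D$ and $D'$ gives

$$\widehat\Gamma^\top\widehat\Gamma=T^\top T+O_P(\gamma^{1/8}),\qquad TT^\top=R^4+o_P(1).$$

Now $\gamma^{1/8}=o(\eta^2)$ and $\eta=o(1)$. So $F_0=T\Phi\widehat\Sigma^{-1}$ has at most $\operatorname{rank}R$ columns with probability $1-o(1)$. Moreover $F_0^\top F_0=I+o_P(1)$ and $T(I-\Phi\Phi^\top)=o_P(1)$. If $\Pi$ projects onto the range of $F_0$, it follows in turn that $\Pi^\perp T$, $\Pi^\perp R^2$ and $\Pi^\perp R$ are $o_P(1)$.

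Next, $F_0=RB+O_P(\sqrt p/\eta)$ for a matrix $B$ of norm $O_P(1/\eta)$. By the fourth moment bound, the zeroed rows satisfy

$$\|F-F_0\|_F^2=O_P(\ell^{-1/2}\eta^{-4}+p\eta^{-2})=o_P(1).$$

We conclude that $F^\top F=I+o_P(1)$ and $X=F(F^\top XF)F^\top+o_P(1)$.

Finally, $\|F_v\|^2\le p\ell^{-1/2}$. For a new sample and any fixed $B$ with $\|B\|_F=O(1)$, (2) gives

$$B^\top DF/\alpha=B^\top F+o_P(1).\tag{6}$$

Let $D,D'$ now be the samples defining $\Lambda$. The cases $B=R$ and $B=F$ show that $XD'F/\alpha=O_P(1)$. Apply (6) to $D$ with $B=XD'F/\alpha$, and then to $D'$ with $B=XF$. This gives $\Lambda=F^\top XF+o_P(1)$. ∎

#### 5.2.3 Proof of Theorem 10

We need a lemma on self-avoiding walks of bounded length.

**Lemma 13.** *Let $W$ be symmetric with zero diagonal and independent centered entries above the diagonal. Suppose $|W_{uv}|\le\tau$ with $\tau\ge1$, and that $S_{uv}=\mathbb EW_{uv}^2$ has row sums at most $\theta+o(1)$. Let $Y=T+\Delta+W$, where $T,\Delta$ are fixed, $\|\Delta\|=o(1)$, and $|T_{uv}|\le\omega_u\omega_v$ with $\|\omega\|=O(1)$ and $\|\omega\|_\infty=o(1)$. Let $g,h_1,\dots,h_k$ be fixed vectors of norm $O(1)$, with $\tau^{4k}\|h_i\|_4^4=o(1)$. Then, for $1\le j\le k$:*

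1. *$\mathbb E\|W^{(j)}g\|^2=O(\|g\|^2)$ and $\langle g,W^{(j)}h_j\rangle=o_P(1)$;*
2. *$\|\sum_{i=1}^kW^{(i)}h_i\|^2$ has mean at most $\sum_i\theta^i\|h_i\|^2+o(1)$ and variance $o(1)$;*
3. *$Y^{(j)}g=\sum_{i=0}^jW^{(i)}T^{j-i}g+o_P(1)$.*

*Proof.* For a path $\pi$, let $W_\pi$ and $S_\pi$ be the products over its edges. Distinct self-avoiding paths from the same vertex have distinct edge sets, so their $W_\pi$ are orthogonal. Summing $S_\pi$ with the row sum bound gives the two bounds on means. An edge set belongs to at most two oriented paths, so $\mathbb E\langle g,W^{(j)}h_j\rangle^2=O(\|g\|^2\|h_j\|_\infty^2)=o(1)$.

The variance in part 2 is a sum of terms $\operatorname{Cov}(W_{\pi_1}W_{\pi_2},W_{\pi_3}W_{\pi_4})$, each weighted by the values of the $h_i$ at the four endpoints. Here $\pi_1,\pi_2$ share their first vertex, as do $\pi_3,\pi_4$. A term vanishes unless the two pairs share an edge and every edge is used at least twice. The union is then connected, and the covariance has magnitude at most $2\tau^{4k}\prod_eS_e$, the product being over the union.

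There are $O(1)$ patterns of coincidences among the vertices. Bound the product of the four weights by the average of their fourth powers. For each of the four resulting terms, sum along a spanning tree rooted at that endpoint, and bound the other $S_e$ by $O(1)$. The total is $O(\tau^{4k}\max_i\|h_i\|_4^4)=o(1)$.

For part 3, expand $Y^{(j)}$ into words $A_1\cdots A_j$ in the letters $T,\Delta,W$. We use color coding (Alon, Yuster and Zwick, 1995). Color the vertices independently and uniformly with $0,\dots,j$, and let $\Pi_i$ be the coordinate projector of color $i$. The self-avoiding sum of a word equals

$$(j+1)^{j+1}\,\mathbb E_{\rm colors}\,\Pi_0A_1\Pi_1\cdots A_j\Pi_j.$$

Given the colors, the blocks $\Pi_{i-1}W\Pi_i$ are independent and have independent entries. Apply the factors to $g$ from right to left. Each multiplies the mean square norm by $O(1)$, and a letter $\Delta$ multiplies it by $o(1)$. So does an adjacent pair $TW$, because

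$$\mathbb E\|T\Pi_{i-1}W\Pi_iz\|^2\le\|\omega\|^2\sum_{u,v}\omega_u^2S_{uv}z_v^2=o(\|z\|^2).$$

Only the words $W^iT^{j-i}$ remain.

For such a word with $i<j$, fix the path $v_0,\dots,v_i$ carrying the letters $W$. Its coefficient differs from $(T^{j-i}g)_{v_i}$ by the continuations that repeat a vertex. A continuation contributes at most

$$\omega_{v_i}\cdot\omega_{v_{i+1}}^2\cdots\omega_{v_{j-1}}^2\cdot\omega_{v_j}|g_{v_j}|.$$

The weights $\omega_v^2$ and $\omega_v|g_v|$ have sum $O(1)$ and maximum $o(1)$, and a repeated vertex has at most $j$ possible values. The difference is therefore $o(1)\,\omega_{v_i}$, uniformly in the path. By orthogonality, the resulting error has mean square norm $o(1)$. ∎

**Heavy rows.** Let $\mathcal B=\{v:\|R_v\|>\ell^{1/4}/\sqrt N\}$. By Theorem 8, $|\mathcal B|=O(N\ell^{-k-3})$ and $\sum_{v\in\mathcal B}\|R_v\|^2=o(1)$. Obtain $X^\circ,Y^\circ$ from $X,Y$ by zeroing the rows and columns in $\mathcal B$. Then $X^\circ=X+o(1)$, and every row of $X^\circ$ has norm at most $(1+\ell^{-1/4})\sqrt p$.

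Put $\tau=w\log\ell$. The entries of $X^\circ$ larger than $p\tau$ in magnitude have absolute row sums $O(1/\tau)$. They therefore form a symmetric matrix of norm $o(1)$, as does the diagonal of $X^\circ$. Thus $\mathbb EY^\circ=\theta F\Lambda F^\top+o(1)$. The variances in row $u$ sum to at most $b\|X_u^\circ\|^2/p^2\le\theta+o(1)$. Lemma 13 applies to $Y^\circ$ with

$$W=Y^\circ-\mathbb EY^\circ,\qquad T=\theta F\Lambda F^\top,\qquad\omega_v=\|\Lambda\|^{1/2}\|F_v\|.$$

**The matrix $G$.** Let $\zeta=E\big(D_*/p-(1-\theta)I\big)F$. Apply (6) to $D_*$, at its own rate, with $B=R$, $F$ and $EF$. This gives

$$G=(1-\theta)F\Lambda+\zeta+o_P(1),\qquad\|\zeta\|^2\le1-\theta+o_P(1),\qquad F^\top\zeta=o_P(1).$$

The middle bound uses $\|ED_*F\|\le\sqrt p\,\|D_*F\|$. If $f$ is a column of $F$, the expected fourth power of the $4$-norm of the corresponding column of $\zeta$ is at most

$$3\sum_u\Big(\sum_v\frac{E_{uv}^2f_v^2}p\Big)^2+\sum_{u,v}\frac{E_{uv}^4f_v^4}{p^3}\le(3+1/p)\|f\|_\infty^2\|f\|^2=O(\ell^{-1/2}).$$

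Also $\|f\|_4^4=O(\ell^{-1/2})$. Since $\tau^{4k}\ell^{-1/2}\to0$, bounded combinations of the columns of $F$ and $\zeta$ may serve as the $h_i$ in Lemma 13. We now condition on $D_*$.

**The walk sum.** Let the subscript 1 select the columns whose entry of $\Lambda$ has magnitude at least one, and the subscript 2 the rest. Define $\widetilde F^\circ=\sum_{j=0}^k(Y^\circ)^{(j)}G_1\Lambda_1^{-j-1}$. For $s\ge1$ we have $T^sG_1=(1-\theta)\theta^sF_1\Lambda_1^{s+1}+o(1)$. Parts 1 and 3 of Lemma 13 give

$$\widetilde F^\circ=\sum_{i=0}^kW^{(i)}h_i+o_P(1),\qquad h_i=(1-\theta^{k-i+1})F_1\Lambda_1^{-i}+\zeta_1\Lambda_1^{-i-1}.$$

Write $\widetilde F^\circ=cF_1+\xi$ with $c=1-\theta^{k+1}$. By part 1, the terms with $i\ge1$ are asymptotically orthogonal to $F$ and $\zeta$. In particular $F^\top\xi=o_P(1)$. By part 2 and polarization, the Gram matrix of their sum concentrates around its mean. Hence, up to $o_P(1)$,

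$$\xi^\top\xi\preceq(1-\theta)\Lambda_1^{-2}+\sum_{i\ge1}\theta^i\big(\Lambda_1^{-2i}+(1-\theta)\Lambda_1^{-2i-2}\big)=(\Lambda_1^2-\theta I)^{-1}.\tag{7}$$

Consider the matrix

$$F\Lambda-\big[\,c^{-1}\widetilde F^\circ(\Lambda_1-\Lambda_1^{-1}),\ 0\,\big]=\big[\,F_1\Lambda_1^{-1}-c^{-1}\xi(\Lambda_1-\Lambda_1^{-1}),\ F_2\Lambda_2\,\big].\tag{8}$$

Its two blocks are asymptotically orthogonal, and the second has norm at most $1+o(1)$. For $|\lambda|\ge1$,

$$\frac1{\lambda^2}+\frac{(\lambda-1/\lambda)^2}{\lambda^2-\theta}\le\frac1{\lambda^2}+\frac{\lambda^2-1}{\lambda^2}=1.$$

Together with (7), this shows that (8) has norm at most $1/c+o_P(1)$.

**The computed matrix.** Let $i$ be the number of columns of $F_1$. Let $\mathcal B'$ be the set of vertices within distance $k$ of $\mathcal B$ in $\Omega$. Since $bN\le\ell$, we have $\mathbb E|\mathcal B'|=O(N\ell^{-3})$. Let $\mathcal B''$ index the rows of $\widetilde F^\circ$ of norm above $\ell/\sqrt N$, so that $|\mathcal B''|=O_P(N\ell^{-2})$.

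Outside $\mathcal B'\cup\mathcal B''$, the matrices $\widetilde F_{[i]}$ and $\widetilde F^\circ$ agree. On $\mathcal B''\setminus\mathcal B'$, $\widetilde F_{[i]}$ vanishes, and on $\mathcal B'$ its squared Frobenius norm is $O_P(1/\ell)$. The squared Frobenius norm of $F$ on $\mathcal B'\cup\mathcal B''$ is $O_P(\ell^{-3/2})$. Replacing $\widetilde F^\circ$ by $\widetilde F_{[i]}$ on the left of (8) thus keeps some rows unchanged and makes the others $o_P(1)$ in total. The norm bound survives.

The range of $Q$ contains the columns of $\widetilde F_{[i]}$ and $L_0$, and $\mathbf L=L_0+F\Lambda F^\top+o(1)$. The theorem follows. ∎

#### 5.2.4 Proof of Theorem 11

Choose $k$ so that $\theta^{k+1}\le\epsilon$ under (4). Since $w=O_P(1)$ and $w$ does not depend on $\epsilon_1$, we can choose $\epsilon_1\le1/2$ so that $\epsilon_1w\le\epsilon$ with probability at least $1-\epsilon-o(1)$. Theorem 8 gives $\|\mathbf L-L_0\|\le w+o_P(1)$.

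Suppose $w<1/10$. The test in Step 4 ensures $\|\mathbf L-L_1\|\le4w+o_P(1)$. Truncation to rank $r$ at most doubles the distance to $L$, so the error is at most $4/5+o_P(1)$.

Suppose $w\ge1/10$, and put $P=QQ^\top$. By (6), $C=Q^\top F+o_P(1)$ and $H=F^\top P^\perp F+o_P(1)$. Therefore

$$\rho=\|P^\perp\mathbf L\|+\epsilon_1w+o_P(1),$$

and $\|P^\perp\mathbf L\|/\rho$ stays bounded away from one. The series in Theorem 4 then converges at a uniform geometric rate. It gives

$$Z_\rho(F\Lambda F^\top)=Q^\top F\Lambda\big(I-\rho^{-2}(F^\top P^\perp F\Lambda)^2\big)^{-1}F^\top Q,$$

with a bounded inverse, and both sides are stable under $o_P(1)$ perturbations. Since $P^\perp L_0=0$, we have $Z_\rho(L_0+B)=Q^\top L_0Q+Z_\rho(B)$ for symmetric $B$. It follows that, before the test,

$$L_1=QZ_\rho(\mathbf L)Q^\top+o_P(1).$$

By Theorem 4, $\|\mathbf L-L_1\|\le\rho+o_P(1)$. Also $\|P^\perp\mathbf L\|\le\|\mathbf L-L_0\|$, so $\|L_1-L_0\|\le(2+\epsilon_1)w+o_P(1)$. The test therefore keeps $L_1$ with probability $1-o(1)$.

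The first $n$ rows of $QZ_\rho(\mathbf L)Q^\top$ have $\widehat U\widehat U^\top L$ as a left factor, so their rank is at most $r$. The final truncation thus changes the estimate by only $o_P(1)$. By Theorem 10,

$$\|M-\widehat M\|\le\frac1{1-\epsilon}+\epsilon_1w+o_P(1).$$

If $\sigma_{r+1}>0$, scale $M$ so that $\sigma_{r+1}=\sqrt p$, and use $p\ge(1-\epsilon)(a+b)$ to obtain the claim. If $\sigma_{r+1}=0$, the same uniform bound holds for arbitrarily large multiples of $M$. This forces $\widehat M=M$ with the stated probability. ∎
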